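# Maximum likelihood estimation in fractional Vasicek models with memory, without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $dX_t=(\alpha-\sum_{j=1}^p\beta_j\int X_{t-s}\,\mu_j(ds))\,dt+dG_t$, observed continuously on $[0,T]$. The $\mu_j$ are known, linearly independent finite signed measures. The noise $G$ is Gaussian with stationary increments, and its known spectral density satisfies the Helson–Szegő condition. This includes fractional and mixed fractional Brownian motions with all Hurst indices. For a constant initial segment we prove that the observed information matrix is comparable in probability to the Fisher information, uniformly in the parameters, the measures, the initial level and $T$. This gives confidence intervals that are valid at every parameter and have optimal length up to a constant factor. For constant or sufficiently regular initial segments, the maximum likelihood estimator is strongly consistent at every parameter. After random normalization it is asymptotically normal if no characteristic root lies on the imaginary axis.

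## 1 Introduction

We consider the Vasicek model with memory
$$dX_t=\Big(\alpha-\sum_{j=1}^p\beta_j\int_{[0,\infty)}X_{t-s}\,\mu_j(ds)\Big)dt+dG_t,\qquad X_t=\varphi(t)\ \text{ for }t\le0,\tag{1}$$
where $G$ is a Gaussian process with stationary increments and $\vartheta=(\alpha,\beta_1,\dots,\beta_p)\in\mathbb R^{p+1}$ is unknown. For $p=1$, $\mu_1=\delta_0$ and $G=\gamma B^H$ this is the fractional Vasicek model. Other measures give discrete, distributed or unbounded delays.

Without memory, the maximum likelihood estimator (MLE) has been analyzed one regime at a time. The ergodic case was treated in [17, 20], and for mixed fractional noise in [7]. Tanaka, Xiao and Yu [27] considered $\beta\le0$. Lohvinenko and Ralchenko [21] found the joint limit law for $\beta<0$, $H>1/2$ and an arbitrary initial value, using an explicit moment generating function.

With memory, the regimes multiply. For Brownian noise and the drift $aX_t+bX_{t-1}$, Gushchin and Küchler [13] found eleven cases. General delay measures were treated in the stationary case [14], or with a single parameter [3]. Related results cover second-order autoregression [19] and ergodic Volterra equations [2]. Delay equations with fractional noise were considered in [26], and estimation with several delays is listed as open in [12]. In discrete time, strong consistency for all autoregressive roots is due to Lai and Wei [18]. Inference that is uniform near a unit root is developed in [23, 15, 1].

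A statistician does not know the regime in advance. Our goal is therefore a theory that does not refer to it. Let $\mathbf K_T$ be the observed information matrix and $\mathbf I_T=\mathbb E\mathbf K_T$ the Fisher information. Under assumptions (A1) and (A2) below, and for constant $\varphi$, we prove that
$$\mathsf P\big(\delta\,\mathbf I_T\le\mathbf K_T\le\delta^{-1}\mathbf I_T\big)\ge1-C\delta^{1/(3p)},\qquad0<\delta<1.$$
Here $C$ depends only on $p$ and on two scale-invariant constants of the noise. It does not depend on $\vartheta$, $T$, the initial level or the measures $\mu_j$.

It follows that the likelihood ratio statistic has uniformly exponential tails. It also follows that the MLE attains the information bound, up to a constant, in every direction and at every parameter. These facts cannot come from concentration of $\mathbf K_T$, as in the stable case [22], because the normalized information may remain random. The general lower bound in [28] compares the empirical covariance with that of a decoupled process, which can be much smaller.

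The starting point is a feature of the explosive limit in [21]: the information factors into a deterministic term and the square of a Gaussian variable $\zeta$. After time reversal this factorization is exact for exponential filters, and exponentials span a dense set of filters. An identity for Gram determinants can therefore be checked on explosive modes alone. There it reduces to Borchardt's formula [5], which Peres and Virág [24] used in a similar way for zeros of Gaussian power series.

We assume throughout that the law of $G$ and the measures $\mu_j$ are known. Our constants are not explicit. Non-constant initial segments are allowed, but the constants then depend on them, and this is unavoidable (Remark 4). We do not identify limit laws when a characteristic root lies on the imaginary axis.

Section 2 describes the model and the estimator. Section 3 proves the determinant identity and the bounds derived from it. The main results are stated and proved in Section 4. The appendices collect facts on analytic functions and Gaussian measures.

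## 2 Preliminaries

We write $\tilde f(z)=\int_0^\infty e^{-zt}f(t)\,dt$, and similarly for measures. The Hardy space $\mathbb H^2$ of the half-plane $\mathbb C_+=\{\operatorname{Re}z>0\}$ is normed so that $f\mapsto\tilde f$ is an isometry from $L^2(\mathbb R_+)$. Convolutions are taken on $\mathbb R_+$, so $1*f$ is the primitive of $f$. The following assumptions are in force everywhere.

**(A1)** $G$ is a centered continuous Gaussian process with stationary increments, $G_0=0$, and $\mathbb E(\int\psi\,dG)^2=\frac1{2\pi}\int|\tilde\psi(i\lambda)|^2w(\lambda)\,d\lambda$. There are $\kappa\in(0,1/2)$, $L\ge1$ and a zero-free analytic function $S$ on $\mathbb C_+$, positive on $(0,\infty)$, such that
$$|\arg S|\le\kappa\pi/2,\qquad L^{-1}|S(i\lambda)|^2\le w(\lambda)\le L|S(i\lambda)|^2\quad\text{a.e.}$$

**(A2)** The $\mu_j$ are finite signed measures on $[0,\infty)$. Their restrictions to some $[0,T_0)$ are linearly independent, and $T\ge T_0$.

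**(A3)** The function $\varphi$ is deterministic and absolutely continuous. With $x_0=\varphi(0)$, both $\varphi-x_0$ and $\varphi'$ are integrable on $(-\infty,0]$.

**Remark 1.** The condition on $w$ is the Helson–Szegő condition, which is equivalent to Muckenhoupt's condition $A_2$ [10]. For $\gamma B^H$ it holds with $S(z)=\mathrm{const}\cdot z^{1/2-H}$, $L=1$ and $\kappa\ge|H-1/2|$. For a sum of independent fractional Brownian motions take $S=(\sum_kS_k^2)^{1/2}$ and $L=1/\cos\kappa\pi$, whatever the weights. For bounded delays, every absolutely continuous initial segment can be extended to satisfy (A3).

Unless indicated otherwise, $\|\cdot\|$ is the norm of $L^2=L^2[0,T]$ or the corresponding operator norm. For $f\in L^2$ put $V_fy=f*y$. These operators commute and have no nonzero eigenvalues. Their Hilbert–Schmidt norm is
$$\|f\|_*=\Big(\int_0^T(T-t)f(t)^2dt\Big)^{1/2}.$$
A white noise is a formal series $\dot W=\sum\xi_n\epsilon_n$, where $(\epsilon_n)$ is a real orthonormal basis of $L^2$ and the $\xi_n$ are independent $\mathcal N(0,1)$ variables. For a Hilbert–Schmidt operator $A$, the series $A\dot W=\sum\xi_nA\epsilon_n$ converges. With standard complex Gaussian $\xi_n$ we write $\dot W^{\mathbb C}$.

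By Appendix A there are real, locally square integrable functions $g,h$ with
$$\tilde g(z)=S(z)/z,\qquad\tilde h(z)=1/(zS(z)).$$
Since $(g*h)(t)=t$, the operator $V_g$ is injective. For fractional Brownian motion the next lemma goes back to [9]; see [22] for explicit bounds.

**Lemma 1.** *On $[0,T]$ we have $G=V_gR\dot W$, where the white noise $\dot W$ is a function of $G$, and $R$ is a self-adjoint operator with $L^{-1/2}\le R\le L^{1/2}/\cos\kappa\pi$.*

*Proof.* For $\psi\in L^2$ let $\Psi(s)=\int_s^T\psi$ on $[0,T]$, extended by zero. Then $\langle G,\psi\rangle=\int\Psi\,dG$. Since $(z+1)\tilde\Psi$ is bounded, $S\tilde\Psi\in\mathbb H^2$ by (A.1). For $x\in C_c^\infty(0,\infty)$,
$$\langle V_g^*\psi,x\rangle=\langle\Psi,(g*x)'\rangle=\langle\tilde\Psi,S\tilde x\rangle_{\mathbb H^2}.$$
So the transform of $V_g^*\psi$ is the projection onto $\mathbb H^2$ of the boundary function $(\bar S/S)\,S\tilde\Psi$. As $\operatorname{Re}(\bar S/S)\ge\cos\kappa\pi$, pairing with $S\tilde\Psi$ gives
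$$\cos(\kappa\pi)\|S\tilde\Psi\|_{\mathbb H^2}\le\|V_g^*\psi\|\le\|S\tilde\Psi\|_{\mathbb H^2}.$$
The range of $V_g^*$ is dense. By (A1), therefore, $\mathbb E\langle G,\psi\rangle^2=\|RV_g^*\psi\|^2$ for an operator $R$ with the stated bounds. The isometry $RV_g^*\psi\mapsto\langle G,\psi\rangle$ extends to $L^2$ and defines $\dot W$. ∎

For $v=(v_0,u)\in\mathbb R\times\mathbb R^p$ put $\mu_u=\sum u_j\mu_j$ and
$$Y_v(t)=v_0-\int X_{t-s}\,\mu_u(ds).$$
The drift in (1) is $Y_\vartheta$. Let $\rho$ be the fundamental solution, defined by $\rho+1*\mu_\beta*\rho=1$. It grows at most exponentially, and $\tilde\rho=1/\chi$, where $\chi(z)=z+\tilde\mu_\beta(z)$ is the characteristic function. Define
$$f_u=-\mu_u*\rho,\qquad c_v=v_0-x_0\mu_u(\mathbb R_+),\qquad a=c_\vartheta,\qquad k_u(t)=\int_{(t,\infty)}(\varphi(t-s)-x_0)\,\mu_u(ds).$$
For $U=X-x_0$ on $\mathbb R_+$ we have $Y_v=c_v-k_u-\mu_u*U$. Equation (1) becomes the Volterra equation
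$$U+1*\mu_\beta*U=at-1*k_\beta+G,$$
which has a unique solution for each continuous path $G$. Convolving it with $\rho$ gives $1*U=\rho*(at-1*k_\beta+G)$. Hence
$$1*Y_v=c_vt-1*k_u+f_u*(at-1*k_\beta+G).\tag{2}$$

By (A3), $(z+1)\tilde k_u$ is bounded. So $\tilde k_u/S$ is the transform of some $\ell_u\in L^2(\mathbb R_+)$, by (A.1). Lemma 1 and (2) now yield $1*Y_v=V_gZ_v$, where
$$Z_v=V_{f_u}R\dot W+b_v+e_u,\qquad b_v=c_vh+aV_{f_u}h,\qquad e_u=-\ell_u-V_{f_u}\ell_\beta.\tag{3}$$

If $f_u=0$ a.e. on $[0,T_0]$, the equation for $\rho$ gives $\mu_u*1=0$ a.e. there, so $u=0$ by (A2). Since $T-t\ge(T/T_0)(T_0-t)$, there is $c_0>0$, independent of $T$ and $\alpha$, with
$$\|f_u\|_*^2\ge c_0T|u|^2.\tag{4}$$
Consequently there is a finite $\Lambda$, also independent of $T$ and $\alpha$, such that
$$\|e_u\|\le\Lambda\|f_u\|_*\quad\text{for all }u.$$
**For constant $\varphi$ we have $e_u=0$ and take $\Lambda=0$.** We call a constant *structural* if it depends only on $p,\kappa,L,\Lambda$. The sign $\asymp$ denotes two-sided bounds with structural constants.

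By Lemma 1, the path $1*Y_v$ lies in the Cameron–Martin space of $G$ on $[0,T]$. Its squared norm there is a statistic, which defines the observed information:
$$v^\top\mathbf K_Tv=\|R^{-1}Z_v\|^2.$$
Restricting a path does not increase its Cameron–Martin norm, so $\mathbf K_T$ is nondecreasing in $T$. By (3), the matrix $\mathbf I_T=\mathbb E\mathbf K_T$ satisfies
$$v^\top\mathbf I_Tv\asymp\mathbb E\|Z_v\|^2\asymp|v|_T^2:=\|f_u\|_*^2+\|b_v\|^2.\tag{5}$$
In particular, $\mathbf I_T$ is positive definite.

**Lemma 2.** *Let $\mathsf P_\vartheta$ be the law of $X$ on $[0,T]$. There is a centered random vector $M_T$ with covariance $\mathbf I_T$ such that*
$$\frac{d\mathsf P_{\vartheta+v}}{d\mathsf P_\vartheta}=\exp\Big\{v^\top M_T-\frac12v^\top\mathbf K_Tv\Big\}.\tag{6}$$

*Proof.* The random element $Q_v=R^{-1}Z_v$ is affine in $\dot W$. Its linear part $R^{-1}V_{f_u}R$ is Hilbert–Schmidt and has no nonzero eigenvalues. Let $v^\top M_T$ be the Skorokhod integral of $Q_v$. By (B3), it has the stated moments, and $\dot W-Q_v$ is a white noise under the density (6). Under this density,
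$$X-x_0-1*Y_{\vartheta+v}=V_gR(\dot W-Q_v)$$
has the law of $G$, so $X$ has the law $\mathsf P_{\vartheta+v}$. The density is a function of $G$, hence of $X$. ∎

Theorem 1 will show that $\mathbf K_T$ is a.s. invertible. The MLE and the likelihood ratio statistic then satisfy
$$\widehat\vartheta_T-\vartheta=\mathbf K_T^{-1}M_T,\qquad D_T=(\widehat\vartheta_T-\vartheta)^\top\mathbf K_T(\widehat\vartheta_T-\vartheta)=M_T^\top\mathbf K_T^{-1}M_T.$$
In the fractional Vasicek model, $\widehat\vartheta_T$ is the estimator studied in [21].

## 3 Auxiliary results

In this section we bound the expected determinant of the information from below. We write
$$\operatorname{Gr}(y_1,\dots,y_n)=\det[\langle y_i,y_j\rangle]=\|y_1\wedge\dots\wedge y_n\|^2.$$
In Lemmas 3–6 we take $T=1$ and $S(1)=1$. The functions $f_1,\dots,f_n\in L^2$ are real and orthonormal for $\|\cdot\|_*$, but otherwise arbitrary, and $y_j=V_{f_j}\dot W^{\mathbb C}$.

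The expected Gram matrix of the $y_j$ is the identity. The first formula below thus says that expectation and determinant commute.

**Lemma 3.** *There is $c_n>0$, depending only on $n$, such that*
$$\mathbb E\operatorname{Gr}(y_1,\dots,y_n)=1,\qquad\mathbb E\operatorname{Gr}(1,y_1,\dots,y_n)=1-\sum_{j=1}^n\|1*f_j\|^2\ge c_n.$$

*Proof.* Let $\mathcal E$ be the real space $L^2(\mathbb R_+,e^xdx)$. Extend the complex noise to $\mathbb R_+$. For $\phi\in\mathcal E$ and $x\ge0$ put
$$\eta_\phi(x)=\int_0^\infty\phi(x+s)\,dW^{\mathbb C}_s,\qquad\phi^+(x)=\int_x^\infty\phi(s)\,ds.$$
Given $\phi_1,\dots,\phi_n,\psi_1,\dots,\psi_n\in\mathcal E$, let $A_{ij}=\int x\phi_i\psi_j\,dx$ and $B_{ij}=\int\phi_i^+\psi_j^+dx$. We claim that for every real $\tau$
$$\mathbb E\det\Big[\int\eta_{\phi_i}\overline{\eta_{\psi_j}}-\tau\int\eta_{\phi_i}\int\overline{\eta_{\psi_j}}\Big]=\det A-\tau\,\frac d{ds}\Big|_{s=0}\det(A+sB).\tag{7}$$

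Both sides are linear in each of the $2n$ functions. They are also continuous on $\mathcal E^{2n}$. Indeed, $\mathbb E\int|\eta_\phi|^2=\int x\phi^2$ and $\mathbb E|\int\eta_\phi|^2=\int(\phi^+)^2$, and all Gaussian moments are comparable. The functions $e^{-kx}$, $k=1,2,\dots$, span a dense subspace of $\mathcal E$: substitute $y=e^{-x}$ and use the density of polynomials in $L^2[0,1]$. So it suffices to check (7) for $\phi_i=e^{-z_ix}$ and $\psi_j=e^{-w_jx}$ with $z_i,w_j\ge1$.

For these functions the randomness factors out:
$$\eta_{\phi_i}(x)=\zeta(z_i)e^{-z_ix},\qquad\zeta(z)=\int_0^\infty e^{-zs}dW_s^{\mathbb C}.$$
Let $C_{ij}=1/(z_i+w_j)=\mathbb E\,\zeta(z_i)\overline{\zeta(w_j)}$ and $\sigma=\sum_i(1/z_i+1/w_i)$. For a matrix $N$ write $N'_{ij}=(1/z_i+1/w_j)N_{ij}$. Scaling rows and columns shows that
$$\frac d{ds}\Big|_{s=0}\det(N+sN')=\sigma\det N.$$
The matrix $C'=[1/(z_iw_j)]$ has rank one, so $\det(C-\tau C')=(1-\tau\sigma)\det C$. By Wick's formula, the left side of (7) equals $(1-\tau\sigma)\det C\operatorname{per}C$. On the right side, $A_{ij}=C_{ij}^2$ and $B=A'$, which gives $(1-\tau\sigma)\det[C_{ij}^2]$. The two agree by Borchardt's identity (B1). This proves (7).

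Now take $\phi_j(x)=\psi_j(x)=f_j(1-x)\mathbb 1_{x\le1}$. Then $\eta_{\phi_j}(x)=y_j(1-x)\mathbb 1_{x\le1}$, the matrix $A$ is the identity, and $\operatorname{tr}B=\sum\|1*f_j\|^2$. The cases $\tau=0$ and $\tau=1$ are the two equalities.

Finally, consider the map $f\mapsto1*f$ from $L^2([0,1],(1-t)dt)$ to $L^2$. Its squared Hilbert–Schmidt norm is $\int_0^1\int_0^t(1-s)^{-1}ds\,dt=1$. Being injective, it has infinitely many nonzero singular values. The sum $\sum\|1*f_j\|^2$ is at most the sum of the $n$ largest squared singular values, which is less than $1$. ∎

The next lemma passes to real noise and allows arbitrary shifts.

**Lemma 4.** *For all deterministic $d_0,\dots,d_n\in L^2$,*
$$\mathbb E\operatorname{Gr}(d_0,V_{f_1}R\dot W+d_1,\dots,V_{f_n}R\dot W+d_n)\ge L^{-n}\,\mathbb E\operatorname{Gr}(d_0,y_1,\dots,y_n).$$
*The same holds with $d_0$ omitted on both sides.*

*Proof.* In law, $R\dot W$ is the sum of $L^{-1/2}\dot W$ and an independent noise with covariance $R^2-L^{-1}$. Condition on the latter and absorb it in the $d_j$. We may also truncate the series for $\dot W$ and pass to the limit afterwards.

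The exterior product on the left is then a vector-valued polynomial in $\xi=(\xi_k)$ of degree at most $n$. Its part of degree $n$ is $L^{-n/2}\sum_{|m|=n}\omega_m\xi^m$, where the coefficients $\omega_m$ do not depend on $d_1,\dots,d_n$. Its projection onto the $n$th Wiener chaos is obtained by replacing $\xi^m$ with the corresponding product of Hermite polynomials. The mean square of this projection is $L^{-n}\sum m!\,\|\omega_m\|^2$.

For complex Gaussian variables the monomials $\xi^m$ are orthogonal and $\mathbb E|\xi^m|^2=m!$. Thus $\sum m!\,\|\omega_m\|^2$ is exactly the expectation on the right. ∎

By (3), the regressor corresponding to the intercept is $h$. We now substitute it for the constant function in Lemma 3.

**Lemma 5.** *We have $\mathbb E\operatorname{Gr}(h,y_1,\dots,y_n)\ge c$, where $c>0$ depends only on $n$ and $\kappa$.*

*Proof.* For an $n$-dimensional real subspace $F\subset L^2$, let $\mathcal L_F$ be the complex span of $\{V_f\dot W^{\mathbb C}:f\in F\}$. By Lemma 3, (B2) and Markov's inequality, there is $\delta=\delta(n)>0$ such that each of the events
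$$\{\operatorname{Gr}(1,y_1,\dots,y_n)\ge\delta\},\qquad\{\delta\le\operatorname{Gr}(y_1,\dots,y_n)\le1/\delta\}$$
has probability at least $0.9$. The ratio of these determinants is a squared distance. Hence $\mathsf P(\operatorname{dist}(1,\mathcal L_F)\ge\delta)\ge0.8$ for **every** such $F$.

Take $N=2/\delta^2$ and the function $\phi_N$ from (A.2). Then $V_{\phi_N}h=1-e^{-Nt}$ lies within $\delta/2$ of $1$. The operator $V_{\phi_N}$ is injective, and its norm is at most some $C=C(n,\kappa)$. Let $F=\operatorname{span}(f_j)$ and $F'=V_{\phi_N}F$. Convolutions commute, so $V_{\phi_N}\mathcal L_F=\mathcal L_{F'}$ and
$$C\operatorname{dist}(h,\mathcal L_F)\ge\operatorname{dist}(1,\mathcal L_{F'})-\delta/2.$$
With probability at least $0.7$, therefore,
$$\operatorname{Gr}(h,y_1,\dots,y_n)=\operatorname{Gr}(y_1,\dots,y_n)\operatorname{dist}(h,\mathcal L_F)^2\ge\delta^3/(4C^2).\qquad∎$$

When the initial level is far from equilibrium, some regressors become almost deterministic. The next estimate will show that they are almost orthogonal to the random parts of the others.

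**Lemma 6.** *Let $\Phi,\Psi$ be operators of the form $\lambda\,\mathrm{Id}+V_f$, with real $\lambda$ and real $f\in L^2$. For every $m>0$,*
$$\|\Psi^*\Phi h\|\le m\|\Psi h\|+C\|\Psi\|\,\|\Phi h\|\,(\|\Phi\|/m)^{1/2},$$
*where $C$ depends only on $\kappa$.*

*Proof.* Let $y(t)=(\Phi h)(1-t)$ on $[0,1]$, extended by zero. We may assume $y\ne0$. Reflection of $[0,1]$ turns $\Psi^*$ into $\Psi$, so the left side equals $\|\Psi y\|$.

Take $\theta$ from Lemma 8 in Appendix A. Multiplication of Laplace transforms by the bounded analytic functions $\theta$ and $(1-\theta)\tilde y/\tilde h$ defines causal operators $\Theta$ and $\Xi$ on the complex space $L^2[0,1]$. They commute with convolutions and satisfy
$$y=\Theta y+\Xi h,\qquad\|\Xi\|\le m,\qquad\|\Theta h\|\le C\|y\|/m.$$
Hence $\|\Psi y\|\le m\|\Psi h\|+\|\Psi\|\|\Theta y\|$. Since $|\theta|^2\le\operatorname{Re}\theta$, Plancherel's formula gives
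$$\|\Theta y\|^2\le\operatorname{Re}\langle\Theta y,y\rangle=\operatorname{Re}\,(\Theta y*\Phi h)(1)=\operatorname{Re}\,(y*\Phi\Theta h)(1)\le C\|y\|^2\|\Phi\|/m.$$
As $\|y\|=\|\Phi h\|$, the lemma follows. ∎

We return to an arbitrary horizon $T$ and to the regressors (3).

**Lemma 7.** *If $v^0,\dots,v^p$ are orthonormal for $|\cdot|_T$, then $\mathbb E\operatorname{Gr}(Z_{v^0},\dots,Z_{v^p})\ge c$ with a structural $c>0$.*

*Proof.* The determinant does not depend on the choice of the orthonormal basis. We identify $v$ with the pair $(c_v,f_u)$.

The unitary map $y\mapsto\sqrt T\,y(T\cdot)$ onto $L^2[0,1]$ turns $V_f$ into convolution with $Tf(T\cdot)$ and preserves $\|f\|_*$. It sends $h$ to a multiple of the function $h$ built from $S(z/T)/S(1/T)$. Absorbing this multiple in $c_v$ and $a$, we keep the form (3) and the constants $\kappa,L,\Lambda$. So we may assume $T=1$ and $S(1)=1$.

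Suppose that the expectation tends to zero along a sequence of models with the same $p,\kappa,L,\Lambda$. We suppress the index of the sequence. After passing to a subsequence, one of two cases occurs.

*Case 1: $a$ is bounded.* Consider the basis $(1,0),(0,f_1),\dots,(0,f_p)$, with the $f_j$ orthonormal for $\|\cdot\|_*$. By (A.3), its elements have bounded norms $|\cdot|_T$. Its Gram determinant $\Delta$ for that norm is therefore bounded. The expectation in question equals
$$\Delta^{-1}\,\mathbb E\operatorname{Gr}(h,Z_{(0,f_1)},\dots,Z_{(0,f_p)}).$$
By Lemmas 4 and 5 it is bounded away from zero, a contradiction.

*Case 2: $|a|\to\infty$.* Choose the orthonormal basis $v^j=(c_j,f_j)$ so that it diagonalizes both quadratic forms in the definition of $|\cdot|_T^2$. Write $b_j=b_{v^j}$, $Z_j=Z_{v^j}$ and $s_j=\|f_j\|_*$. The $b_j$ are orthogonal, with $\|b_j\|^2=1-s_j^2$. Along a further subsequence every $s_j$ converges. Let $\mathcal A$ be the set of indices with limit zero, and $\mathcal B$ its complement.

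We have $b_j=a\Phi_jh$, where $\Phi_j=\lambda_j\mathrm{Id}+V_{f_j}$ and $\lambda_j=c_j/a$. First we show that $\lambda_j\to0$. Put $\|y\|_{(N)}=\|e^{-Nt}y\|_{L^2[0,1/2]}$. By Young's inequality,
$$\|V_{f_j}h\|_{(N)}\le\|e^{-Nt}f_j\|_{L^1[0,1/2]}\,\|h\|_{(N)}\le N^{-1/2}\|h\|_{(N)}.$$
Thus $|\lambda_j|\le N^{-1/2}+1/(|a|\,\|h\|_{(N)})$. For fixed $N$, (A.3) bounds $\|h\|_{(N)}$ from below. Since $N$ is arbitrary, $\lambda_j\to0$.

So all $\Phi_j$ are bounded, and $\|\Phi_i\|\to0$ for $i\in\mathcal A$. Multiplying the inequality of Lemma 6 by $|a|$, we get
$$\|\Phi_j^*b_i\|\le m+C\|\Phi_j\|(\|\Phi_i\|/m)^{1/2}.$$
Since $m$ is arbitrary, $\|V_{f_j}^*b_i\|\to0$ for $i\in\mathcal A$ and all $j$.

Let $\Pi$ be the orthogonal projection onto the span of $\{b_i:i\in\mathcal A\}$. We have shown that $\Pi V_{f_j}R\dot W\to0$ for all $j$. Also $Z_i-b_i\to0$ and $\|b_i\|\to1$ for $i\in\mathcal A$. These limits hold in all moments, the variables being Gaussian. Consequently,
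$$\mathbb E\operatorname{Gr}(Z_0,\dots,Z_p)=\mathbb E\operatorname{Gr}\big((Z_j-\Pi Z_j)_{j\in\mathcal B}\big)+o(1)=\mathbb E\operatorname{Gr}\big((V_{f_j}R\dot W+d_j)_{j\in\mathcal B}\big)+o(1)$$
with deterministic $d_j$. An empty determinant equals $1$. By Lemmas 3 and 4, the last expectation is at least $L^{-p}\prod_{j\in\mathcal B}s_j^2$. This has a positive limit, again a contradiction. ∎

## 4 Main results

Assumptions (A1)–(A3) remain in force. Recall that for constant $\varphi$ a structural constant depends only on $p,\kappa,L$. For other $\varphi$ it is still independent of $T$ and $\alpha$. Put
$$\mathbf K_T^\circ=\mathbf I_T^{-1/2}\mathbf K_T\mathbf I_T^{-1/2},\qquad M_T^\circ=\mathbf I_T^{-1/2}M_T.$$

**Theorem 1.** *For every $\vartheta\in\mathbb R^{p+1}$, $T\ge T_0$ and $\delta\in(0,1)$,*
$$\mathsf P\big(\delta\,\mathbf I_T\le\mathbf K_T\le\delta^{-1}\mathbf I_T\big)\ge1-C\delta^{1/(3p)},$$
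*where $C$ is structural.*

*Proof.* We have $v^\top\mathbf K_Tv\asymp\|Z_v\|^2$. So (5) and Lemma 7 give $\mathbb E\det\mathbf K_T^\circ\ge c$. This determinant is a polynomial of degree at most $2p$ in the noise, because $Z_v$ is deterministic when $u=0$. By (B2),
$$\mathsf P(\det\mathbf K_T^\circ\le\varepsilon)\le C\varepsilon^{1/(2p)}.$$
Moreover, $\mathbb E\operatorname{tr}\mathbf K_T^\circ=p+1$. Let $A=\delta^{-1/(3p)}\le\delta^{-1}$. If the required inequalities fail, then either $\operatorname{tr}\mathbf K_T^\circ>A$ or $\det\mathbf K_T^\circ\le\delta A^p$. The probability of this is at most
$$(p+1)/A+C\delta^{1/(2p)}A^{1/2}=(p+1+C)\,\delta^{1/(3p)}.\qquad∎$$

**Theorem 2.** *For every $\vartheta\in\mathbb R^{p+1}$, $T\ge T_0$ and $x>1$,*
$$\mathsf P(D_T>x)\le C\exp\Big\{-\frac x{24p(p+1)}\Big\},\tag{8}$$
$$\mathsf P\big(|\mathbf I_T^{1/2}(\widehat\vartheta_T-\vartheta)|>x\big)\le Cx^{-1/(3p)},\tag{9}$$
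*where $C$ is structural.*

*Proof.* We use the method of mixtures [8]. Integrate (6) over $v\sim\mathcal N(0,(\delta\mathbf I_T)^{-1})$. The result is
$$\mathcal M=\det(\mathrm{Id}+\mathbf K_T^\circ/\delta)^{-1/2}\exp\Big\{\frac12M_T^{\circ\top}(\mathbf K_T^\circ+\delta\,\mathrm{Id})^{-1}M_T^\circ\Big\},$$
and $\mathbb E\mathcal M=1$. On the event in Theorem 1 we have $\mathbf K_T^\circ+\delta\,\mathrm{Id}\le2\mathbf K_T^\circ$, so
$$D_T\le4\log\mathcal M+2(p+1)\log(2/\delta^2).\tag{10}$$
Markov's inequality gives
$$\mathsf P(D_T>x)\le C\delta^{1/(3p)}+(2/\delta^2)^{(p+1)/2}e^{-x/4}.$$
The choice $\delta=e^{-x/(8(p+1))}$ proves (8). Next, $|\mathbf I_T^{1/2}(\widehat\vartheta_T-\vartheta)|^2\le D_T/\lambda_{\min}(\mathbf K_T^\circ)$. So (9) follows from (8) and Theorem 1 with $\delta=1/x$. ∎

The normalization in (9) cannot be improved at any parameter or in any direction, in the following sense.

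**Corollary 1.** *Let $\varphi$ be constant and $\varepsilon\in(0,1/2)$. Choose $x_\varepsilon>1$ so that the right side of (8) is at most $\varepsilon$. For nonzero $\nu\in\mathbb R^{p+1}$ put $s=(\nu^\top\mathbf I_T^{-1}\nu)^{1/2}$, where $\mathbf I_T$ is evaluated at $\vartheta$.*

*(i) For every $\vartheta$ and $T\ge T_0$, the interval*
$$\nu^\top\widehat\vartheta_T\pm(x_\varepsilon\,\nu^\top\mathbf K_T^{-1}\nu)^{1/2}$$
*covers $\nu^\top\vartheta$ with probability at least $1-\varepsilon$. Its length is at most $2(x_\varepsilon/\delta)^{1/2}s$ with probability at least $1-C\delta^{1/(3p)}$.*

*(ii) Suppose that a confidence interval for $\nu^\top\vartheta$ has coverage at least $1-\varepsilon$ at all parameters. Then, for every $\vartheta$ and $\eta>0$, its length is at least $\eta s$ with $\mathsf P_\vartheta$-probability at least $1-2\varepsilon-\eta/2$.*

*Proof.* Part (i) follows from (8), the Cauchy–Schwarz inequality and Theorem 1.

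For (ii) take $v=\eta\,\mathbf I_T^{-1}\nu/s$, so that $\nu^\top v=\eta s$. By (6), the Kullback–Leibler divergence $\mathrm{KL}(\mathsf P_\vartheta\,\|\,\mathsf P_{\vartheta+v})$ equals $v^\top\mathbf I_Tv/2=\eta^2/2$. By Pinsker's inequality, the total variation distance is at most $\eta/2$. Under $\mathsf P_\vartheta$, the interval therefore contains both $\nu^\top\vartheta$ and $\nu^\top(\vartheta+v)$ with probability at least $1-2\varepsilon-\eta/2$. ∎

**Remark 2.** The value of $x_\varepsilon$ need not be known. One can invert the likelihood ratio test using the exact quantile of $D_T$ at each parameter. By (8) these quantiles are at most $x_\varepsilon$. The projections of the resulting region thus lie inside the intervals in (i).

**Remark 3 (Rates).** Formula (5) reduces all rates to a deterministic computation, with $\tilde f_u=-\tilde\mu_u/\chi$. By (4) and (9), $\widehat\beta_T-\beta=O_{\mathsf P}(T^{-1/2})$ at every parameter.

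Suppose that the delays are bounded, and fix $u\ne0$. If $\tilde\mu_u/\chi$ has no pole with $\operatorname{Re}z\ge0$, then $\|f_u\|_*$ has order $\sqrt T$. Otherwise, let $\sigma$ be the largest real part of a pole, and $m$ the largest order of a pole on that line. The residue expansion of $\rho$ (see [3, Lemma 1.1]) shows that the order is $T^m$ for $\sigma=0$ and $T^{m-1}e^{\sigma T}$ for $\sigma>0$. In the model of [21], $\|f_u\|_*$ and $\|h\|$ have the orders $e^{-\beta T}$ and $T^{1-H}$ found there.

We now fix the model and let $T\to\infty$. Constants may depend on the model from here on. In [21] strong consistency was obtained when one of the two parameters is known. The next theorem concerns the joint estimator.

**Theorem 3.** *For every $\vartheta\in\mathbb R^{p+1}$, almost surely,*
$$D_T=O(\log T)\qquad\text{and}\qquad\widehat\vartheta_T\to\vartheta$$
*as $T\to\infty$ through any fixed countable set. Hence the same holds through all real values for a right-continuous version of $(M_T,\mathbf K_T)$.*

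*Proof.* We first bound the information from below. Let $T$ be large and $\tau=\sqrt T$. The definition of $b_v$ gives
$$|c_v|\le\frac{\|b_v\|}{\|h\|_{L^2[0,\tau]}}+|a|\,\|f_u\|_{L^1[0,\tau]},\qquad\|f_u\|_{L^1[0,\tau]}\le\Big(\frac\tau{T-\tau}\Big)^{1/2}\|f_u\|_*.$$
Together with (A.3), (4) and (5), this yields
$$\lambda_{\min}(\mathbf I_T)\ge cT^{1/2-\kappa}.\tag{11}$$
Put $\delta_n=n^{-6p}$ and apply Theorem 1 at $T=2^n$ with $\delta=\delta_n$. By the Borel–Cantelli lemma and the monotonicity of $\mathbf K_T$, almost surely
$$\lambda_{\min}(\mathbf K_T)\ge cT^{1/2-\kappa}(\log T)^{-6p}\quad\text{for all large }T.\tag{12}$$

To bound $D_T$ we use another grid. The matrix $\mathbf J_T$ of the form $|\cdot|_T^2$ is continuous and nondecreasing in $T$, and its determinant tends to infinity. Also $\log\det\mathbf J_T\le CT$, by (A.3) and the exponential bound on $\rho$. Choose $T_n$ with $\det\mathbf J_{T_n}=2^n\det\mathbf J_{T_0}$. Then $n\le CT_n$ and $\mathbf J_{T_{n+1}}\le2\mathbf J_{T_n}$, so $\mathbf I_{T_{n+1}}\le C\mathbf I_{T_n}$.

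Apply Theorem 1 at $T_n$ and Markov's inequality at $T_{n+1}$. Almost surely, for all large $n$,
$$\delta_n\mathbf I_{T_n}\le\mathbf K_T\le\delta_n^{-1}\mathbf I_{T_n},\qquad T_n\le T\le T_{n+1}.$$
The mixture of (6) over $v\sim\mathcal N(0,(\delta_n\mathbf I_{T_n})^{-1})$ is a density process in $T$, hence a martingale with mean one. By Doob's inequality and the Borel–Cantelli lemma, its supremum over the countable set is at most $n^2$ for all large $n$.

The derivation of (10), with $\mathbf I_{T_n}$ in place of $\mathbf I_T$, now gives $D_T=O(\log n)=O(\log T)$. It remains to combine (12) with $|\widehat\vartheta_T-\vartheta|^2\le D_T/\lambda_{\min}(\mathbf K_T)$. ∎

The last theorem is the counterpart of the mixed normal limit in [21]. It allows any number of explosive roots, including complex and multiple ones, although $\mathbf K_T^\circ$ need not converge in that case.

**Theorem 4.** *Assume that $\chi$ has no zeros on the imaginary axis. Then, as $T\to\infty$,*
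$$(\mathbf K_T^\circ)^{1/2}\,\mathbf I_T^{1/2}(\widehat\vartheta_T-\vartheta)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),$$
*and this vector is asymptotically independent of $\mathbf K_T^\circ$. Moreover, for every $\nu\ne0$,*
$$D_T\xrightarrow{d}\chi^2_{p+1},\qquad\frac{\nu^\top(\widehat\vartheta_T-\vartheta)}{(\nu^\top\mathbf K_T^{-1}\nu)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* Let $v=(v_0,u)$ and $v'=(v_0',u')$ depend on $T$, with $|v|_T+|v'|_T=O(1)$.

*Step 1.* We show that
$$\mathbb E\|V_{f_u}Z_{v'}\|^2\to0.\tag{13}$$
The function $\chi$ has finitely many zeros in $\mathbb C_+$. By Wiener's lemma applied to $\chi(z)/(z+1)$, the function $1/\chi(i\lambda)$ is the Fourier transform of some $r\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$. Extend $\rho$ by zero to the negative axis. Moving the inversion contour to the imaginary axis gives the standard decomposition $\rho=r+P$; cf. [11, Ch. 7]. Here $P$ is an exponential polynomial with exponents in $\mathbb C_+$.

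Accordingly $f_u=f^{\rm s}+f^{\rm e}$, where, by (4),
$$\|f^{\rm s}\|_{L^1(\mathbb R)}+\|f^{\rm s}\|_{L^2(\mathbb R)}\le C|u|\le CT^{-1/2},$$
and $f^{\rm e}$ lies in the finite-dimensional space spanned by the translates of $P$. Thus $\|f^{\rm s}\|_*$ is bounded, and so is $\|f^{\rm e}\|_*$. In particular, $\int_0^1xf^{\rm e}(T-x)^2dx\le C$. Equivalence of norms on that space gives $|f^{\rm e}(T-x)|\le Ce^{-cx}$ for $x\ge0$.

Splitting $f_u$ at the point $T-\tau$, we obtain for all $y\in L^2$
$$\|V_{f_u}y\|\le C(T^{-1/2}+e^{-c\tau})\|y\|+C\|y\|_{L^2[0,\tau]}.$$
For fixed $\tau$, (3) and (11) give $\mathbb E\|Z_{v'}\|^2_{L^2[0,\tau]}\le C_\tau|v'|^2\to0$. Letting $T\to\infty$ and then $\tau\to\infty$ proves (13). Taking $v=v'$ and keeping only the random part, we also get $\|V_{f_{u'}}^2\|\to0$.

*Step 2.* Let $X'$ solve (1) with the parameter $\vartheta+v'$ and the same $G$. Denote its regressors by $Y'_v$ and $Z'_v$. Then $X'$ also solves the equation with parameter $\vartheta$ and noise $G+1*Y'_{v'}$. The pathwise formula (2) gives $Z'_v=Z_v+V_{f_u}Z'_{v'}$. Solving first for $v=v'$, we find
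$$Z_v'-Z_v=(\mathrm{Id}-V_{f_{u'}})^{-1}V_{f_u}Z_{v'}.$$
The inverse equals $(\mathrm{Id}+V_{f_{u'}})(\mathrm{Id}-V_{f_{u'}}^2)^{-1}$, so its norm stays bounded. By (13), $\mathbb E\|Z'_v-Z_v\|^2\to0$. Hence the information matrices of $X'$ and $X$, both normalized by $\mathbf I_T$, differ by $o_{\mathsf P}(1)$.

*Step 3.* Fix $s\in\mathbb R^{p+1}$ and take $v'=\mathbf I_T^{-1/2}s$. By Step 2 and (6), for every continuous compactly supported $\psi$,
$$\mathbb E\Big[\psi(\mathbf K_T^\circ)\exp\Big\{s^\top M_T^\circ-\frac12s^\top\mathbf K_T^\circ s\Big\}\Big]-\mathbb E\,\psi(\mathbf K_T^\circ)\to0.$$
By (6) at $2v'$, the first integrand has second moment at most $\sup_K\psi(K)^2e^{s^\top Ks}$. It is therefore uniformly integrable.

The family $(M_T^\circ,\mathbf K_T^\circ)$ is tight. Every subsequential limit $(M,K)$ satisfies $\mathbb E[e^{s^\top M}\mid K]=e^{s^\top Ks/2}$, and $K$ is a.s. invertible by Theorem 1. So $K^{-1/2}M$ is standard normal and independent of $K$. This proves the first assertion and the limit of $D_T$.

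The last ratio equals $\nu_T^\top(\mathbf K_T^\circ)^{-1}M_T^\circ\big/(\nu_T^\top(\mathbf K_T^\circ)^{-1}\nu_T)^{1/2}$, where $\nu_T$ is the unit vector in the direction $\mathbf I_T^{-1/2}\nu$. Along a further subsequence $\nu_T$ converges, and the limit of the ratio is $\mathcal N(0,1)$ conditionally on $K$. ∎

**Remark 4 (The initial segment).** For constant $\varphi$, Theorems 1 and 2 are uniform in the level $x_0$. They cannot be uniform over all $\varphi$ satisfying (A3).

Take a Brownian motion $G=W$, and let $\mu_1=\delta_0$, $\mu_2(ds)=e^{-s}ds$, $\vartheta=(0,-3,4)$ and $\varphi(-s)=n(2-4se^{-s})$. Put $Y_t=\int X_{t-s}\,\mu_2(ds)$ and $Q=X-2Y$. Then
$$dQ=Q\,dt+dW,\quad Q_0=0,\qquad Y_t=ne^t+\int_0^te^{t-s}Q_s\,ds.$$
Let $\zeta=e^{-T}Q_T$ and $A=\int_0^T(Q_t-\zeta e^t)^2dt$. Itô's formula gives
$$\int_0^TQ\,dW-\zeta\int_0^Te^t\,dW=-\frac T2-A-\frac{\zeta^2}2.$$
In the pathwise formula $D_T=\sup_v(v^\top M_T)^2/v^\top\mathbf K_Tv$, choose the $v$ with $Y_v=Q-\zeta Y/n$. Almost surely,
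$$\liminf_{n\to\infty}D_T\ge\frac{(T/2+A)^2}{A}\ge2T.$$
For large $T$ this contradicts (8) with a constant independent of $n$. A similar mechanism causes the inconsistency of vector autoregressions with a common explosive root [25].

## Appendix A. Analytic functions with bounded argument

For the Hardy space facts used here, see [10]. Constants in this appendix depend only on $\kappa$.

The function $S^{1/\kappa}$ has positive real part. Harnack's inequality gives $S(x)/S(x')\le\max(x/x',x'/x)^\kappa$ for $x,x'>0$. Next, $|S^{\pm2}|\le\operatorname{Re}S^{\pm2}/\cos\kappa\pi$, and a positive harmonic function dominates its Poisson integral over a vertical line. Hence, for $N,\sigma>0$,
$$\frac1{2\pi}\int\frac{|S(\sigma+i\lambda)|^{\pm2}}{(N+\sigma)^2+\lambda^2}\,d\lambda\le\frac{S(N+2\sigma)^{\pm2}}{2(N+\sigma)\cos\kappa\pi}.$$
The right side is bounded in $\sigma$. Letting $\sigma\to0$, we get
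$$\frac{S^{\pm1}}{z+N}\in\mathbb H^2,\qquad\Big\|\frac{S^{\pm1}}{z+N}\Big\|_{\mathbb H^2}^2\le\frac{S(N)^{\pm2}}{2N\cos\kappa\pi}.\tag{A.1}$$

Since $1/z=(1+1/z)/(z+1)$, each of $g,h$ has the form $k+1*k$ with $k\in L^2(\mathbb R_+)$. The function $\phi_N$ with transform $NS/(z+N)$ satisfies
$$\phi_N*h=1-e^{-Nt},\qquad\|\phi_N\|_{L^2(\mathbb R_+)}\le C\sqrt N\,S(N).\tag{A.2}$$
With $N=1/\tau$, Young's inequality on $[0,\tau]$ gives $\sqrt\tau\le CS(1/\tau)\|h\|_{L^2[0,\tau]}$. Therefore
$$c\,\tau^{1/2-\kappa}\le S(1)\,\|h\|_{L^2[0,\tau]}\le C(1+\tau),\qquad\tau\ge1/2.\tag{A.3}$$

The following construction adapts the analytic cut-off functions used in the interpolation of Hardy spaces; see [16].

**Lemma 8.** *For nonzero $y\in L^2(\mathbb R_+)$ and $m>0$ there is an analytic function $\theta$ on $\mathbb C_+$ such that*
$$|\theta|^2\le\operatorname{Re}\theta,\qquad|(1-\theta)\tilde y|\le m|\tilde h|,\qquad\|\theta\tilde h\|_{\mathbb H^2}\le C\|y\|_{L^2(\mathbb R_+)}/m.$$

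*Proof.* The map $F(z)\mapsto F(1/z)/z$ is unitary on $\mathbb H^2$. Put $q(z)=\tilde y(1/z)/z$ and $r=1/(1-\kappa)\in(1,2)$. Since $2/r>1$, the theorem of M. Riesz provides $\omega\in\mathbb H^{2/r}$ whose real part is the Poisson integral of $|q|^r$, with $\|\omega\|_{\mathbb H^{2/r}}\le C\|q\|_{\mathbb H^2}^r$. By subharmonicity, $\operatorname{Re}\omega\ge|q|^r$. Thus $\omega_0=\omega^{1/r}$ satisfies
$$|\omega_0|\ge|q|,\qquad|\arg\omega_0|\le(1-\kappa)\pi/2,\qquad\|\omega_0\|_{\mathbb H^2}\le C\|y\|_{L^2(\mathbb R_+)}.$$
Let $\Omega(z)=S(z)\omega_0(1/z)/m$. Then
$$\operatorname{Re}\Omega\ge0,\qquad|\Omega|\ge|\tilde y/\tilde h|/m,\qquad\Omega\tilde h=\omega_0(1/z)/(mz).$$
The function $\theta=\Omega/(1+\Omega)$ has the required properties, because $\operatorname{Re}\theta-|\theta|^2=\operatorname{Re}\Omega/|1+\Omega|^2$ and $|1+\Omega|\ge\max(1,|\Omega|)$. ∎

## Appendix B. Facts related to Gaussian measures

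**(B1)** For centered, jointly circular complex Gaussian variables, Wick's formula reads $\mathbb E\prod_{i=1}^n\zeta_i\overline{\zeta_i'}=\operatorname{per}[\mathbb E\zeta_i\overline{\zeta_j'}]$. Borchardt's identity [5] states that
$$\det\Big[\frac1{z_i+w_j}\Big]\operatorname{per}\Big[\frac1{z_i+w_j}\Big]=\det\Big[\frac1{(z_i+w_j)^2}\Big].$$

**(B2)** Let $F\ne0$ be a polynomial of degree at most $d$ in Gaussian variables. The Carbery–Wright inequality [6] states that
$$\mathsf P(|F|\le\varepsilon\,\mathbb E|F|)\le Cd\,\varepsilon^{1/d}$$
with an absolute constant $C$. It extends to nonzero $L^1$-limits of such polynomials, including the determinants used above.

**(B3)** Let $Q=N\dot W+b$, where $N$ is Hilbert–Schmidt, $\mathrm{Id}-N$ is invertible and $b\in L^2$. The Skorokhod integral $\delta(Q)$ is centered, with variance $\mathbb E\|Q\|^2+\operatorname{tr}N^2$. By the affine change of variables formula [4, Ch. 6], $\dot W-Q$ is a white noise under the probability density
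$$|{\det}_2(\mathrm{Id}-N)|\exp\{\delta(Q)-\|Q\|^2/2\},$$
where $\det_2$ is the Carleman–Fredholm determinant. If $N$ has no nonzero eigenvalues, then $\mathrm{Id}-N$ is invertible, $\det_2(\mathrm{Id}-N)=1$ and $\operatorname{tr}N^2=0$.
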